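# How Much Can Flattening Unflatten? – Sharp Variance Gaps Between Clustered and Uniform Angles in One-Upload Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strobl et al. showed that replacing clustered encoding angles by uniform ones can raise a circuit's output variance by orders of magnitude. We determine how large this gain can be for bounded readouts and one encoding layer on $n$ qubits. As in their prior, each clustered angle carries an independent random half-turn and Gaussian jitter of width $\sigma\le1$. At fixed width, the mean variance is exponentially small for clustered angles if and only if it is so for uniform angles, whatever circuits precede and follow the encoding. Flattening therefore cannot remove a barren plateau in this setting. For product encodings, the two variances are polynomially related, and we find the optimal exponent. Encoding into an entangled state allows more. If the uniform variance is at least $n^{-C}$ for a large constant $C$, the smallest possible clustered variance is $n^{-\Theta(\log n)}$ at fixed width. We determine this exponent up to constants at every width, and find its leading constant for wide clusters and superpolynomially small variances. For even $n$, the off-diagonal circuit of Strobl et al. attains these bounds on suitable mixed input states. With two uploads and a fixed intermediate measurement, the gain can be exponential.

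## I. Introduction

A parameterized quantum circuit is hard to train when its output barely responds to its parameters. In a barren plateau (BP), this response is exponentially small in the number of qubits $n$ [1]. For Haar-random circuits with a readout in the dynamical Lie algebra (DLA), the output variance is set by the projections of the input and readout onto that algebra [2], [3]. The input distribution can thus suppress the variance of a fixed circuit.

Strobl et al. [4] make this effect explicit for the off-diagonal circuit generated by $\{X_kX_{k+1},Y_kY_{k+1}\}$. Its output vanishes when all encoding angles lie in $\{0,\pi\}$, while uniform angles give mean variance $\Theta(1/n)$. At clustering width $0.03$, they report a gap of about five orders of magnitude. They point out that this does not demonstrate a BP at fixed width. We ask how far another algebra, readout, parameter ensemble, or initial state can widen the gap.

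Several works study neighboring questions. Thanasilp et al. [5] identify plateaus caused by the encoded data. Barthe and Pérez-Salinas [6] compare gradients with and without encoding gates. Kulshrestha et al. [7] distinguish angle distributions by their first-moment operators, which coincide for the priors considered here. Huang et al. [8] and Chen et al. [9] show that product input distributions damp high-weight Pauli strings, and our product bound is a short consequence of that mechanism. This damping fails for entangled states, and we know of no earlier bound on the variance gap in that case.

Our analytic tools come from population recovery, where Moitra and Saks [10] and Polyanskiy et al. [11] use Hadamard interpolation. The small-arc argument follows Borwein and Erdélyi [12]. One construction uses the approximate degree of OR, determined by Buhrman et al. [13]. The step that makes these tools applicable is a dimension-free bound on the circuit variance, continued to complex values of the clustering parameter.

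In this work, we (i) find the optimal polynomial relation for product encodings; (ii) prove the complex bound for every one-upload model; (iii) derive the largest variance gap at every width and attain it with the off-diagonal circuit; (iv) show that exponential concentration at fixed width does not depend on the cluster centers; and (v) construct an exponential gap with two uploads. Section II fixes the models and priors, Section III presents the results, and Section IV discusses their scope. The appendices contain the longer estimates.

## II. Background

*a) Encoding and Measurement:* Let $S(\phi)=\bigotimes_{k=1}^n e^{-i\phi_kY/2}$. A *one-upload model* has output

$$f_\theta(\phi)=\operatorname{Tr}\big[O_\theta\,S(\phi)\rho_\theta S(\phi)^\dagger\big],\qquad \|O_\theta\|\le1. \tag{1}$$

The *probe* $\rho_\theta$ is any state of the $n$ data qubits and a finite ancilla, and $O_\theta$ is Hermitian. Neither depends on $\phi$. Arbitrary circuits, noise, and measurements before and after the encoding can be absorbed into them. The parameters $\theta$ follow any distribution independent of the input. The sample-wise output variance is $v(\phi)=\operatorname{Var}_\theta[f_\theta(\phi)]\in[0,1]$.

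Half the difference of two outputs is again of the form (1). To see this, let a random ancilla bit select the probe, the observable, and the sign.

*b) Priors:* We write $V_{\rm flat}$ for the mean of $v$ under independent uniform angles. We write $V_\sigma$ for its mean under

$$\phi_k=a_k+\pi b_k+\epsilon_k,\qquad b_k\sim\operatorname{Bernoulli}(1/2),\quad \epsilon_k\sim\mathcal N(0,\sigma^2). \tag{2}$$

The center $a$ may follow any distribution, such as that of a dataset. The half-turns $b_k$ and jitters $\epsilon_k$ are independent of each other and of $a$. The clustered prior of [4] is the case $a=0$. Throughout, $0<\sigma\le1$ and

$$r=e^{-2\sigma^2},\qquad s=\frac{1-r}{2}<\frac12,\qquad 0.4\,\sigma^2\le s\le\sigma^2 .$$

Logarithms are natural unless a base is shown.

*c) Circuits:* The off-diagonal DLA has a basis $\mathcal B$ of Pauli strings with two endpoints joined by $Z$ factors. The endpoints are $XX$ or $YY$ at odd distance and $XY$ or $YX$ at even distance. For $n\ge5$, Haar sampling, and readout $(X_1X_2+Y_1Y_2)/2$, every input state $\rho$ has output variance [2, Thm. 1], [4, App. B]

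$$\frac{1}{2n(n-1)}\sum_{P\in\mathcal B}\operatorname{Tr}[P\rho]^2 . \tag{3}$$

A half-turn conjugates the encoded state by $Y_k$, which leaves (3) unchanged. The half-turns in (2) can therefore be omitted for this circuit. The same holds for a fixed probe, a Pauli readout, and Haar sampling from any Pauli-generated DLA. There, conjugation by $Y_k$ preserves the ensemble and changes at most the readout's sign.

## III. Results

*a) Product Regime:* For the probe $|0^n\rangle$, every model (1) and every center distribution satisfy

$$V_\sigma\ge V_{\rm flat}^{\,\kappa},\qquad \kappa=\log_2(1/s). \tag{4}$$

To prove this, fix $a$ and expand $S(a)^\dagger(O_\theta-\mathbb E O_\theta)S(a)=\sum_P o_P(\theta)P$. The weights $w_P=\mathbb E[o_P^2]$ sum to at most one. With $\delta=\phi-a$, the factors $I,X,Y,Z$ have expectations $1,\sin\delta_k,0,\cos\delta_k$ in $S(\delta)|0^n\rangle$.

The three nonzero functions are orthogonal under both priors. Their squared norms are $1,s,1-s$ under (2) and $1,\frac12,\frac12$ under uniform angles. Summing over strings without $Y$, with $|P|$ denoting Pauli weight, gives

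$$\mathbb E[v\mid a]\ge\sum_Pw_Ps^{|P|}\ge\Big(\sum_Pw_P2^{-|P|}\Big)^{\kappa}=V_{\rm flat}^{\,\kappa}.$$

The second step is Jensen's inequality. Averaging over $a$ proves (4).

The exponent is optimal. For $d<n$, the strings $X_1\cdots X_d$, $Z_1X_2\cdots X_dY_{d+1}$, and $Y_1Y_{d+1}$ generate $\mathfrak{su}(2)$. Haar sampling with one of them as readout gives $v=\frac13\prod_{k\le d}\sin^2\phi_k$. Hence $V_{\rm flat}=2^{-d}/3$, while $V_\sigma=s^d/3$ at $a=0$.

*b) Disc Bound:* An entangled probe can produce $\cos(\phi_1+\dots+\phi_n)$ with unit amplitude, so terms involving many angles need not be small. We replace the damping argument by the following statement.

For every one-upload model and center distribution, there is a polynomial $\Phi$ with

$$\Phi(0)=V_{\rm flat},\qquad \Phi(r)=V_\sigma,\qquad |\Phi(z)|\le2\quad\text{for all complex }|z|\le1. \tag{5}$$

For real $z$, it equals the mean of $v$ whenever the displacements $\delta_k=\phi_k-a_k$ are independent of each other and of $a$, with $\mathbb Ee^{i\delta_k}=0$ and $\mathbb Ee^{2i\delta_k}=z$.

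First consider one output $f$ and one center. Absorb $S(a)$ into the probe and purify it to $\psi$. For $y\in\{\pm1\}^n$, let $\Pi_y$ project onto the joint eigenspace $Y_k=y_k$, and set $\psi_y=\Pi_y\psi$. Let $y\oplus J$ denote $y$ with its signs reversed on $J\subseteq[n]$. Then

$$f=\sum_J\sum_y c_J(y)\exp\Big(i\sum_{k\in J}y_k\delta_k\Big),\qquad c_J(y)=\langle\psi_y|O|\psi_{y\oplus J}\rangle .$$

Terms with different $J$ are orthogonal because $\mathbb Ee^{i\delta_k}=0$. Thus

$$\mathbb E[f^2]=\sum_J\sum_{y,y'}c_J(y)\overline{c_J(y')}\;z^{\,|\{k\in J:\ y_k\ne y'_k\}|}.$$

We have $|c_J(y)|\le\|\Pi_{y\oplus J}O\psi_y\|\,\|\psi_{y\oplus J}\|$. By Cauchy–Schwarz in $y$, the modulus of this polynomial on the unit disc is at most

$$\sum_J\Big(\sum_y|c_J(y)|\Big)^2\le\sum_y\sum_J\|\Pi_{y\oplus J}O\psi_y\|^2=\sum_y\|O\psi_y\|^2\le1 .$$

Finally, $v=2\,\mathbb E_{\theta,\theta'}[((f_\theta-f_{\theta'})/2)^2]$ for independent $\theta,\theta'$. Applying the bound to these half-differences and averaging over $\theta,\theta',a$ proves (5).

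We also use the standard replacement of random rotations by Clifford angles (cf. [14]). Give each site a random half-turn, and add a quarter-turn on a random set $A$ that contains each site independently with probability $t$. This realizes $z=1-2t$. Writing $\beta(A)$ for the mean of $v$ given $A$, we obtain

$$\Phi(1-2t)=\sum_{A\subseteq[n]}\beta(A)\,t^{|A|}(1-t)^{n-|A|},\qquad 0\le\beta(A)\le1. \tag{6}$$

As a polynomial identity, (6) holds for all complex $t$.

*c) Entangled-Probe Regime:* We measure the strongest suppression that flattening can undo by

$$T(n,\sigma,\ell)=\sup\big\{\log(1/V_\sigma):\ V_{\rm flat}\ge2e^{-\ell}\big\}.$$

The supremum runs over all one-upload models and center distributions. Our main result determines it in terms of the ratio $\Lambda=n\sigma^4/\ell$.

There is an absolute constant $C_0$ such that, for even $n$, all $0<\sigma\le1$, and $C_0\log n\le\ell\le n$,

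$$T(n,\sigma,\ell)=\Theta\!\left(\sqrt{n\ell}\;\frac{1+|\log\Lambda|}{1+\sqrt\Lambda}\right), \tag{7}$$

with absolute implied constants. If also $\Lambda\to\infty$ and $\ell/\log n\to\infty$, then

$$T(n,\sigma,\ell)=(1+o(1))\,\frac{\ell}{4\sigma^2}\,\log\frac{n\sigma^4}{\ell}. \tag{8}$$

Appendix A derives the upper bounds from (5) and (6). The upper bound in (7) holds for every $n$ and all $1\le\ell\le n$. The lower bounds are attained at $a=0$ by the off-diagonal circuit, using the probes of the next paragraph.

For $\ell=C\log n$ with a constant $C\ge C_0$, the smallest clustered variance at fixed width is therefore $n^{-\Theta(\log n)}$. This is smaller than any product encoding allows, but far from exponential. Even for inverse-polynomial widths, $V_\sigma\ge\exp(-O(\sqrt n\log^{3/2}n))$.

*d) Extremal Probes:* Let $n\ge6$ be even and $N=n-1$. Choose real coefficients $c_D$, for $D\subseteq[N]$, with $\sum_D|c_D|=1$. Define

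$$G=\sum_Dc_D\prod_{k\in D}z_k,\qquad z_k=e^{-2i\phi_k}.$$

We construct a probe for which the off-diagonal circuit satisfies

$$V_{\rm flat}\ge\frac{c_\emptyset^2}{16n^2},\qquad V_\sigma\le\frac{\mathbb E|G|^2}{8n(n-1)}, \tag{9}$$

where the expectation uses (2) with $a=0$.

The string $P_*=X_1Z_2\cdots Z_{n-1}X_n$ belongs to $\mathcal B$ and anticommutes with every $Y_k$. Let $|y_D\rangle$ be the product $Y$-eigenstate with eigenvalue $-1$ exactly on $D$. Let $|\tilde y_D\rangle$ be the product $Y$-eigenstate obtained by reversing every second eigenvalue. Set

$$|\chi_D\rangle=\frac{|y_D\rangle+\operatorname{sgn}(c_D)P_*|y_D\rangle}{\sqrt2},\qquad
\rho=\frac12\sum_D|c_D|\big(|\chi_D\rangle\langle\chi_D|+|\tilde y_D\rangle\langle\tilde y_D|\big).$$

After encoding, a Pauli string can have nonzero expectation only if it flips no $Y$-eigenvalue or all of them. Within $\mathcal B$, this leaves $Y_kY_{k+1}$ and $P_*$. The two states paired in $\rho$ give opposite values to $Y_kY_{k+1}$, so only $P_*$ survives. Its expectation is $g/2$, where

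$$g(\phi)=\sum_Dc_D\cos(y_D\cdot\phi)=\operatorname{Re}\big[e^{i\sum_k\phi_k}G\big].$$

Equation (3) now gives $v=g^2/(8n(n-1))$. The frequencies $\pm y_D$ are distinct because $n\notin D$, so the uniform mean of $g^2$ is $\frac12\sum_Dc_D^2$. Together with $|g|\le|G|$, this proves (9). Appendix B chooses the coefficients.

*e) Consequences for Preprocessing:* Fix $\sigma$ and consider any sequence of one-upload models and center distributions. Then

$$V_\sigma\le e^{-\Omega(n)}\quad\Longleftrightarrow\quad V_{\rm flat}\le e^{-\Omega(n)}. \tag{10}$$

Suppose first that $V_\sigma\le e^{-\alpha n}$. For $\ell=cn$ with a small enough constant $c>0$, the upper bound in (7) is below $\alpha n$. Hence $V_{\rm flat}<2e^{-cn}$ for large $n$.

Conversely, (6) gives $\Phi(z)=\mathbb E_A[\beta(A)(1-z)^{|A|}(1+z)^{n-|A|}]$ for uniform $A$. Cauchy–Schwarz yields $|\Phi(z)|^2\le V_{\rm flat}(1+|z|^2)^n$. If $V_{\rm flat}\le e^{-\alpha n}$, then $|\Phi|\le e^{-\alpha n/4}$ on the circle of radius $\tau=\min\{\sqrt{\alpha/2},r/2\}$. Hadamard's three-circles theorem and (5) give $V_\sigma\le2\exp(-\alpha n\log r/(4\log\tau))$.

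The right side of (10) does not involve the centers. Exponential concentration around one dataset therefore implies it around every dataset, under the prior (2). The shared random rotation of [4] gives each input uniform angles, so its expected mean variance is $V_{\rm flat}$. By Markov's inequality, it removes such concentration with at most exponentially small probability.

The same conclusion holds for gradients. If $\theta_j$ enters through one Pauli rotation, the parameter-shift rule writes $\partial_{\theta_j}f_\theta$ as half the difference of two outputs. This derivative is itself a one-upload model, so (10) and the upper bound in (7) apply to its variance.

*f) Data Re-Uploading:* A second upload breaks (10). Apply $S(\phi)$ twice to $|0^n\rangle$ and measure all qubits, so that bit $k$ equals one with probability $\sin^2\phi_k$. Prepare $|+\rangle^{\otimes n}$ if at least half of the bits are one, and $|0^n\rangle$ otherwise. Then run the off-diagonal circuit.

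If $q(\phi)$ is the probability of the first case, (3) gives $v=q^2/(2n)$. Averaged over the input, the bits are independent with mean $1/2$ under uniform angles and mean $s$ under (2) with $a=0$. Jensen's inequality and the Chernoff bound give

$$V_{\rm flat}\ge\frac1{8n},\qquad V_\sigma\le\big(4s(1-s)\big)^{n/2}=\big(1-e^{-4\sigma^2}\big)^{n/2}. \tag{11}$$

Like a one-upload variance, $q$ takes values in $[0,1]$ and has degree two in each angle. Its two means nevertheless differ exponentially. Thus (10) does not follow from boundedness and degree alone.

## IV. Conclusion

With one encoding layer and the prior (2) at fixed width, flattening cannot turn an exponentially small variance into an inverse-polynomial one. The gain observed in [4] can still be made superpolynomial by changing only the probe. No other one-upload circuit or readout improves on the resulting order of the exponent. Table I compares the three settings.

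**Table I.** Smallest $V_\sigma$ compatible with $V_{\rm flat}\ge n^{-C}$, for even $n$ and a sufficiently large constant $C$. The last column gives the largest width allowing $V_\sigma\le e^{-cn}$ for a fixed $c>0$.

| Encoding | Fixed $\sigma$ | $\sigma=n^{-\gamma}$, fixed $\gamma>1/4$ | Width for a BP |
|---|---|---|---|
| One upload, probe $\lvert0^n\rangle$ | $n^{-\Theta(1)}$ | $e^{-\Theta(\log^2n)}$ | $e^{-\Theta(n/\log n)}$ |
| One upload, any probe | $n^{-\Theta(\log n)}$ | $e^{-\Theta(\sqrt n\log^{3/2}n)}$ | $e^{-\Theta(\sqrt{n/\log n})}$ |
| Two uploads | $e^{-\Omega(n)}$ | $e^{-\Omega(n)}$ | $\Theta(1)$ |

The bounds require independent jitter on each qubit, so they do not cover encodings driven by one scalar. They also require the half-turns, unless $v$ is invariant under them. The extremal probes are designed for the bound, and we make no claim about their use in learning. Whether (10) persists when each feature is encoded once, but at arbitrary depths of the circuit, remains open.

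## Appendix A: Limits on the Variance Gap

Assume $V_{\rm flat}\ge2e^{-\ell}$ and $1\le\ell\le n$. Let $\Lambda_0$ be a sufficiently large absolute constant.

*a) Wide Clusters:* For $\Lambda\ge\Lambda_0$, we show that

$$\log\frac1{V_\sigma}\le\frac{\ell}{4\sigma^2}\Big(\log\Lambda+O\big(\sqrt{\log\Lambda}\big)\Big). \tag{12}$$

Since $\ell/\sigma^2=\sqrt{n\ell/\Lambda}$, this gives the upper bounds in (7) and (8) in this range.

Set $p=\sqrt{\log\Lambda}\ge2$ and $\tau=\Lambda^{-1/2}$, so that $\tau\le1/(4p)$ and $\tau<r$. Draw $A$ as in (6) with $t=s$. Let $\xi_k=1/s$ for $k\in A$ and $\xi_k=-1/(1-s)$ otherwise. These variables are independent, with $\mathbb E\xi_k=0$, $\mathbb E\xi_k^2\le2/s$, and $|\xi_k|\le1/s$. Equation (6) becomes

$$\Phi(r-2h)=\mathbb E\Big[\beta(A)\prod_k(1+h\xi_k)\Big].$$

Take a complex $h$ with $|h|\le s/p$, and put $w=h\xi_k$. Then $|1+w|^p\le e^x$ for $x=p\operatorname{Re}w+p|w|^2/2$. Since $|x|\le\frac54p|w|\le\frac54$, we have $e^x\le1+x+x^2$. Therefore

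$$\mathbb E|1+w|^p\le1+2p^2\,\mathbb E|w|^2\le e^{4p^2|h|^2/s}.$$

Hölder's inequality and $0\le\beta\le1$ now give

$$|\Phi(r-2h)|\le V_\sigma^{1-1/p}\,e^{4pn|h|^2/s}. \tag{13}$$

Define $\Psi(\zeta)=\frac12\Phi\big(\frac{r+\zeta}{1+r\zeta}\big)$. By (5), it is bounded by one on the unit disc, and $\Psi(-r)\ge e^{-\ell}$. For $|\zeta|=\tau$, the argument of $\Phi$ lies within $2\tau(1-r^2)\le8s\tau$ of $r$. Hence (13) applies with $|h|\le4s\tau$. Using $ns\tau^2\le\ell/\sigma^2$, we find

$$M:=\max_{|\zeta|=\tau}|\Psi(\zeta)|\le V_\sigma^{1-1/p}e^{64p\ell/\sigma^2}.$$

The three-circles theorem gives $e^{-\ell}\le M^{\log r/\log\tau}=M^{4\sigma^2/\log\Lambda}$. Combining the two estimates yields

$$\Big(1-\frac1p\Big)\log\frac1{V_\sigma}\le\frac{\ell}{4\sigma^2}(\log\Lambda+256p),$$

which is (12).

*b) Narrow Clusters:* Set $R=\max\{\sigma^2,\sqrt{\ell/n}\}$. Then $s\le R\le1$ and $nR\ge1$. Let $M$ now be the maximum of $|\Phi|$ on the arc $\{e^{i\vartheta}:|\vartheta|\le2R\}$.

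The function $\log|\Phi/2|$ is subharmonic and nonpositive on the unit disc. Its mean-value inequality gives $-\ell\le(2R/\pi)\log(M/2)$. As $\ell\le nR^2$, it follows that $M\ge2e^{-2nR}$.

On the arc, $t=(1-z)/2$ satisfies $|t|\le R$ and $|1-t|\le1$. Thus (6) gives $M\le\sum_A\beta(A)R^{|A|}$. The sets with $|A|>8nR$ contribute at most

$$\sum_{j>8nR}(enR/j)^j\le2e^{-8nR}\le e^{-2nR}.$$

Comparison with (6) at $t=s$ bounds the remaining contribution by $(R/s)^{8nR}(1-s)^{-n}V_\sigma$. Since $(1-s)^{-n}\le e^{2nR}$, we obtain

$$\log\frac1{V_\sigma}\le4nR+8nR\log\frac Rs .$$

Here $nR=\sqrt{n\ell}\,\max\{1,\sqrt\Lambda\}$ and $R/s\le2.5\max\{1,\Lambda^{-1/2}\}$. This proves the upper bound in (7) for all $\Lambda\le\Lambda_0$.

## Appendix B: Extremal Coefficients

We choose the coefficients in (9). In the first two paragraphs, $n$ is even and sufficiently large, $N=n-1$, and $10\log n\le\ell\le n$.

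*a) Wide Clusters:* Suppose $\Lambda\ge\Lambda_0$ and define

$$m=\Big\lfloor\frac{\ell-\log(32n^3)}{4\sigma^2}\Big\rfloor,\qquad B(z)=\Big(\frac{z-r}{1-rz}\Big)^m=\sum_jB_jz^j .$$

Then $m\ge\ell/(8\sigma^2)\ge1/s$ and $Ns\ge\Lambda m$. We show that $T\ge m\log\Lambda$, which gives the lower bounds in (7) and (8) in this range.

We first truncate $B$ at degree $K=\lfloor N/300\rfloor\ge N/600$. The identity $|z-r|^2-|1-rz|^2=(|z|^2-1)(1-r^2)$ shows that $|B|=1$ on the unit circle. It also shows that the maximum of $|B|$ on $|z|=1+s$ occurs at $z=1+s$, where it is at most $3^m$. Cauchy's estimate and $1/s\le2^m$ give

$$\eta:=\sum_{j>K}|B_j|\le\frac{3^m(1+s)^{-K}}{s}\le6^me^{-\Lambda m/1200}\le\Lambda^{-m}.$$

Let $W=\sum_{j\le K}|B_j|$. Parseval's identity gives $W\le\sqrt n$, and $B(1)=1$ gives $W\ge1-\eta\ge\frac12$. Set

$$F(z)=\frac1W\sum_{j\le K}B_jz^j,\qquad c_D=\frac{B_{|D|}}{W\binom N{|D|}}\quad(|D|\le K),$$

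and $c_D=0$ otherwise. Then $\sum_D|c_D|=1$ and $c_\emptyset^2\ge r^{2m}/n\ge32n^2e^{-\ell}$. By (9), $V_{\rm flat}\ge2e^{-\ell}$.

It remains to bound $\mathbb E|G|^2$. The polynomial $G$ is symmetric and multilinear, with $G(z,\dots,z)=F(z)$. Writing $F(z)=\sum_j\gamma_j(z-r)^j$ therefore gives

$$G=\sum_j\frac{\gamma_j}{\binom Nj}\sum_{|J|=j}\ \prod_{k\in J}(z_k-r).$$

The variables $z_k-r$ are independent and centered, with $\mathbb E|z_k-r|^2=1-r^2\le4s$. The products are thus orthogonal, and level $j$ contributes $\omega_j=\gamma_j^2(1-r^2)^j/\binom Nj$ to $\mathbb E|G|^2$.

Cauchy's estimate on $|z-r|=2s$ gives $|\gamma_j|\le(2s)^{-j}$, so

$$\omega_j\le\big(j/(Ns)\big)^j ,$$

with $0^0=1$. For $j<m$, the coefficient $\gamma_j$ is also a Taylor coefficient of $F-B/W$, whose modulus on the unit disc is at most $2\eta$. For these levels, the bound on $\omega_j$ gains a factor $4\eta^2$.

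Put $j_0=Ns/e^2\ge m$. Up to $j_0$, the sequence $(j/(Ns))^j$ decreases by at least a factor $e$ per step. Hence

$$\sum_{j\le j_0}\omega_j\le8\eta^2+2\Lambda^{-m}.$$

For the higher levels, consider one monomial $\prod_{k\in D}z_k$ with $|D|\le K$. Its level weights form the binomial distribution with parameters $|D|$ and $1-r^2$. With $j_1=\lfloor j_0\rfloor+1$, its total weight above $j_0$ is at most

$$(4eKs/j_1)^{j_1}\le(4e^3/300)^{j_1}\le e^{-\Lambda m/e^2}\le\Lambda^{-m}.$$

Since $\sum_D|c_D|=1$, the triangle inequality gives the same bound for the weight of $G$ above $j_0$. Altogether, $\mathbb E|G|^2\le11\Lambda^{-m}$, and (9) yields $V_\sigma\le\Lambda^{-m}$.

*b) Narrow Clusters:* Suppose $\Lambda\le1/\Lambda_0$. We use the following result [13]. For $2^{-N}\le\eta\le1/3$, the least degree $d$ of a real polynomial that approximates OR within $\eta$ at every point of $\{0,1\}^N$ is $\Theta(\sqrt{N\log(1/\eta)})$. Take $\eta=e^{-\ell/4}$, so that $d=\Theta(\sqrt{n\ell})$.

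Identify subsets with their indicator vectors. Linear programming duality provides coefficients with $\sum_D|c_D|=1$ that annihilate all polynomials of degree below $d$ and satisfy $\sum_{D\ne\emptyset}c_D>\eta$. They annihilate constants, so $|c_\emptyset|>\eta$. Equation (9) gives $V_{\rm flat}\ge e^{-\ell/2}/(16n^2)\ge2e^{-\ell}$.

The mean $\mathbb E|G|^2$ depends only on $\mathbb Ez_k=r$, because $G$ is multilinear in independent variables of modulus one. We may therefore set $z_k=-1$ on a random set $A\subseteq[N]$ with inclusion probability $s$, and $z_k=1$ elsewhere. Then $G=\sum_Dc_D(-1)^{|A\cap D|}$, which vanishes whenever $|A|<d$. Since $|G|\le1$,

$$V_\sigma\le\Pr[|A|\ge d]\le(en\sigma^2/d)^d=\big(O(\sqrt\Lambda)\big)^d .$$

This gives $T=\Omega(\sqrt{n\ell}\,\log(1/\Lambda))$.

*c) Crossover:* Finally, suppose $1/\Lambda_0<\Lambda<\Lambda_0$. Choose $C_0\ge10\Lambda_0^2$, large enough that $C_0\log n\le n$ forces the size of $n$ assumed above. Replacing $\ell$ by $\ell/\Lambda_0^2$ cannot increase $T$ and moves the parameters into the wide regime. Paragraph (a) then gives $T=\Omega(\ell/\sigma^2)=\Omega(\sqrt{n\ell})$, which completes the proof of (7).
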